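\documentclass[reqno,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nrem}[thm]{Notational Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\widetilde}
\newcommand{\bsx}{{\boldsymbol x}}
\newcommand{\bsy}{{\boldsymbol y}}
\newcommand{\bsv}{{\boldsymbol v}}
\newcommand{\bsw}{{\boldsymbol w}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\title{A convexity proof of the BBP transition for\\ transformed spiked Wigner matrices}
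\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Lee showed that after a smooth function is applied to every entry of a
spiked Wigner matrix, the largest eigenvalue still has Gaussian fluctuations above
the Baik--Ben Arous--P\'ech\'e (BBP) threshold and GOE Tracy--Widom fluctuations
below it. We give a short proof under the same hypotheses. We show that this
eigenvalue lies within $N^{-3/4+\epsilon}$ of the largest eigenvalue of an ordinary
rank-one spiked Wigner matrix built from the same noise. To do so, we multiply the
linearization error by $\pm N^{1/4}$, check that the largest eigenvalue rises by at
most $N^{-1/2+\epsilon}$, and use convexity. This single step covers both regimes
and replaces both Green function comparisons of the original proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis (PCA) looks for a low-rank signal in the top of the
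spectrum of a noisy data matrix. Its basic test case is the spiked Wigner matrix
\[
M=W+\sqrt{\lambda}\,\bsx\bsx^T ,
\]
with an $N\times N$ Wigner matrix $W$, a unit vector $\bsx$, and a signal-to-noise
ratio (SNR) $\lambda\ge0$. For a delocalized spike, the largest eigenvalue
$\mu_1(M)$ undergoes the BBP transition \cite{bbp}. When $\lambda>1$ it is an
outlier with Gaussian fluctuations of size $N^{-1/2}$. When $\lambda<1$ it stays at
the edge $2$ and has Tracy--Widom fluctuations of size $N^{-2/3}$.

For non-Gaussian noise, weaker signals become detectable if a suitable function $f$
is first applied to each entry \cite{lesieur,perry}. This leads to the matrix
\begin{equation}\label{eq:transformed}
\wt M_{ij}=N^{-1/2}f(\sqrt N M_{ij}).
\end{equation}
Expanding $f$ to first order and replacing $f'$ by its mean suggests that
\begin{equation}\label{eq:linear}
\wt M\approx A+\theta\,\bsx\bsx^T,\qquad
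A_{ij}:=N^{-1/2}f(\sqrt N W_{ij}),\qquad
\theta:=\sqrt\lambda\,\E[f'(\sqrt N W_{12})].
\end{equation}
The matrix $A+\theta\bsx\bsx^T$ is an ordinary spiked Wigner matrix, with effective
SNR $\lambda_e=\theta^2$.

In general the error in \eqref{eq:linear} has operator norm about $N^{-1/2}$. This is
as large as the Gaussian fluctuation and far larger than the Tracy--Widom one.
Moreover, the error is correlated with $A$. Lee and Lee \cite{LL} proved that the
limit laws predicted by \eqref{eq:linear} are nevertheless correct. They interpolate
between a Wigner-type matrix and a Wigner matrix, analyze the quadratic vector
equation to obtain local laws along the interpolation, and carry out a Green function
comparison, by cumulant expansion, in each of the two regimes.

\subsection{Contributions}

We give a shorter proof of their theorem. It rests on a pathwise estimate: if
$\lambda_e\ne1$, then for every $\epsilon>0$, with overwhelming probability,
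\begin{equation}\label{eq:intro}
|\mu_1(\wt M)-\mu_1(A+\theta\bsx\bsx^T)|\le N^{-3/4+\epsilon}.
\end{equation}
Since $N^{-3/4}$ is below both fluctuation scales, $\wt M$ inherits both limit laws
from the linear model. The proof of \eqref{eq:intro} has three steps.
\begin{itemize}
\item (Expansion) Up to a negligible remainder,
$\wt M=A+\theta\bsx\bsx^T+\Delta$ for an explicit matrix $\Delta$. Set
$\phi(t)=\mu_1(A+\theta\bsx\bsx^T+t\Delta)$.

\item (Amplification) Even at $t=\pm N^{1/4}$, this matrix is within
$N^{-1/2+\epsilon}$ of a spiked generalized Wigner matrix of almost the same spike
strength. Hence $\phi(\pm N^{1/4})\le\phi(0)+N^{-1/2+\epsilon}$.

\item (Convexity) Since $\phi$ is convex, $|\phi(1)-\phi(0)|$ is at most $N^{-1/4}$
times that bound.
\end{itemize}

We quote three published results. The first is the isotropic local law, with edge
rigidity, for generalized Wigner matrices (Proposition \ref{prop:local}). It is used
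only for bounds that lose a factor $N^\epsilon$. The other two are the classical limit
laws for $\mu_1(A+\theta\bsx\bsx^T)$ and $\mu_1(A)$, where $A$ has i.i.d.\ entries
(Propositions \ref{prop:clt} and \ref{prop:tw}). The proof in \cite{LL} also ends by
quoting these two laws, and in place of the first result it uses the more general
Wigner-type theory of \cite{AEK}. Everything else is proved here.

\subsection{Applications}

\textbf{Testing with the transformed PCA.} The matrix $A$ is what $\wt M$ would be if
the signal were absent. For $\lambda_e<1$ our estimates give
$|\mu_1(\wt M)-\mu_1(A)|\le N^{-3/4+\epsilon}$. Thus, with probability tending to one,
a test that compares the largest eigenvalue with $2+sN^{-2/3}$, for fixed $s$, gives
the same answer on a given noise sample whether or not the signal is present.

\subsection{Related Works}

The transition was found in \cite{bbp} for complex sample covariance matrices. For
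deformed Wigner matrices see \cite{FP,BGN,BGGM,KY,RS}. Our Proposition
\ref{prop:location} follows the usual method of this literature, which reduces a
finite-rank perturbation to a small block of the resolvent. It is a crude version of
the outlier and sticking estimates of Knowles and Yin \cite{KY}. We prove it because
we need it for unequal variances and under moment assumptions only.

Entrywise transformations were proposed in \cite{lesieur}. The limit of $\mu_1(\wt M)$
was identified in \cite{perry}, with extensions in \cite{GKKMZ,feldman}. Theorem
\ref{thm:main} below is due to Lee and Lee \cite{LL}, and our first step is the same
Taylor expansion as their Proposition 3.1. Chan and Lee \cite{CL} study linear
spectral statistics for rough transformations, and they also pass to a generalized
Wigner matrix, by a diagonal congruence. They refer to a companion manuscript on the
edge and the outlier, which we have not seen. Edge universality is known for matrices
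with unequal variances \cite{BEY,AEKS}, but we use no distributional result for such
matrices.

Bounding the slope of a convex function by its values at more distant points is an old
device, known in statistical mechanics as Griffiths' lemma \cite{griffiths}. For spiked
matrices, Bandeira, Cipolloni, Schr\"oder, and van Handel \cite[Theorem 2.9]{BCSvH}
obtain eigenvector overlaps from the largest eigenvalue at three values of a
parameter. Our contribution is to apply this device in the random direction $\Delta$,
where it gives an accuracy finer than the fluctuations of the eigenvalue.

\subsection{Organization of the Paper}

Section \ref{sec:main} contains the hypotheses and the theorems. Section
\ref{sec:proof} states three propositions and deduces \eqref{eq:intro} from them.
Section \ref{sec:limit} derives the limit laws, and Section \ref{sec:conclusion}
mentions possible extensions. The three propositions are proved in Appendix
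\ref{app:proofs}.

\begin{nrem}
An event holds \emph{with overwhelming probability} if its complement has probability
$O(N^{-D})$ for every $D>0$. We write $Y\prec\zeta$ if, for every $\epsilon>0$, the
bound $|Y|\le N^\epsilon\zeta$ holds with overwhelming probability. For deterministic
$Y$ this means that $Y=O(N^\epsilon\zeta)$ for every $\epsilon>0$. All bounds are uniform
in the matrix indices. The operator norm is $\|\cdot\|$, the order on symmetric matrices
is $\preceq$, and $\Rightarrow$ is convergence in law.
\end{nrem}

\section{Main Result}\label{sec:main}

\subsection{Definition of the Model}

The hypotheses are those of \cite[Section 2.1]{LL}.

\begin{assump}\label{assump:entry}
We have $M=W+\sqrt\lambda\,\bsx\bsx^T$ with $\lambda\ge0$ fixed and $W$ real symmetric.
\begin{itemize}
\item The variables $\xi_{ij}:=\sqrt N W_{ij}$, $i\le j$, are independent copies of a
centered variable $\xi$ of variance one, and $\E|\xi|^p\le C_p$ for every $p\ge1$.
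\item The spike $\bsx\in\R^N$ is a deterministic unit vector with
\begin{equation}\label{eq:spike}
\max_i|x_i|\prec N^{-1/2},\qquad \sum_i x_i\prec1,\qquad \sum_i x_i^3\prec N^{-1}.
\end{equation}
\end{itemize}
\end{assump}

\begin{assump}\label{assump:f}
The function $f\in C^3(\R)$ satisfies $|f^{(\ell)}(w)|\le C(1+|w|)^C$ for
$0\le\ell\le3$, and
\[
\E[f(\xi)]=0,\qquad \E[f(\xi)^2]=1,\qquad \E[f'(\xi)]\ge0 .
\]
\end{assump}

Define $\wt M$, $A$, and $\theta$ by \eqref{eq:transformed} and \eqref{eq:linear}. The
constants above and the effective SNR $\lambda_e:=\theta^2=\lambda(\E[f'(\xi)])^2$ do not
depend on $N$. Put
\[
L:=\begin{cases}\theta+\theta^{-1}&\text{if }\lambda_e>1,\\ 2&\text{if }\lambda_e<1.\end{cases}
\]
The proof uses the following class of matrices, which contains $A$.

\begin{defn}[Generalized Wigner matrix]
A real symmetric $N\times N$ matrix $X$ is a \emph{generalized Wigner matrix} if its
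entries $X_{ij}$, $i\le j$, are independent and centered, and
\[
\sum_j\E[X_{ij}^2]=1,\qquad C^{-1}\le N\E[X_{ij}^2]\le C,\qquad
\E|\sqrt N X_{ij}|^p\le C_p\quad(p\ge1),
\]
with constants independent of $i$, $j$, and $N$.
\end{defn}

\subsection{Main Result}

\begin{thm}[{Lee and Lee \cite[Theorem 2.5]{LL}}]\label{thm:main}
Let Assumptions \ref{assump:entry} and \ref{assump:f} hold.
\begin{itemize}
\item (Supercritical case) For $\lambda_e>1$,
\[
N^{1/2}\Bigl(\mu_1(\wt M)-\sqrt{\lambda_e}-\frac1{\sqrt{\lambda_e}}\Bigr)
\Rightarrow\mathcal N\Bigl(0,\frac{2(\lambda_e-1)}{\lambda_e}\Bigr).
\]
\item (Subcritical case) For $\lambda_e<1$,
\[
N^{2/3}\bigl(\mu_1(\wt M)-2\bigr)\Rightarrow TW_1,
\]
the GOE Tracy--Widom law.
\end{itemize}
\end{thm}

We deduce it from the following comparison.

\begin{thm}\label{thm:coupling}
Let Assumptions \ref{assump:entry} and \ref{assump:f} hold, and let $\lambda_e\ne1$. Then
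\[
\mu_1(\wt M)-\mu_1(A+\theta\bsx\bsx^T)\prec N^{-3/4}.
\]
\end{thm}

\begin{rem}
Theorem \ref{thm:main} extends to a random unit spike independent of $W$, provided that
for each $\epsilon>0$ the bounds \eqref{eq:spike}, with the factor $N^\epsilon$, hold with
probability tending to one. Indeed, the same is then true for some sequence
$\epsilon_N\downarrow0$. The theorem holds along every deterministic sequence of spikes
obeying these bounds, hence uniformly over them, and we may condition on $\bsx$.
\end{rem}

\section{Proof of the Comparison Theorem}\label{sec:proof}

From now on, Assumptions \ref{assump:entry} and \ref{assump:f} are in force and
$\lambda_e\ne1$. The proofs of Propositions \ref{prop:approx}, \ref{prop:amplify}, and
\ref{prop:location} are given in Appendix \ref{app:proofs}.

\subsection{Approximation by a Spiked Random Matrix}

Let
\[
h_{ij}:=\sqrt{\lambda N}\,x_ix_j,\qquad \bsy:=(x_1^2,\dots,x_N^2)^T,\qquad
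\beta:=\tfrac{\lambda}{2}\,\E[f''(\xi)].
\]
Then $\wt M_{ij}=N^{-1/2}f(\xi_{ij}+h_{ij})$ and $h_{ij}\prec N^{-1/2}$. For $t\in\R$ define
$H(t):=V(t)+Q(t)$, where
\begin{align*}
V(t)_{ij}&:=N^{-1/2}\Bigl(f(\xi_{ij})+t\,h_{ij}\bigl(f'(\xi_{ij})-\E[f'(\xi)]\bigr)\Bigr),\\
Q(t)&:=\theta\,\bsx\bsx^T+t\,\beta\sqrt N\,\bsy\bsy^T .
\end{align*}
The matrix $H(t)$ is affine in $t$, and $H(0)=A+\theta\bsx\bsx^T$. At $t=1$ it is a
Taylor approximation of $\wt M$.

\begin{prop}\label{prop:approx}
We have $\|\wt M-H(1)\|\prec N^{-1}$.
\end{prop}

The structure of $H(t)$ persists far beyond $t=1$. The reason is that the terms linear
in $t$ nearly cancel, both in the row sums of the variances of $V(t)$ and in
$\Tr Q(t)^2$. This is where the two sums in \eqref{eq:spike} enter.

\begin{prop}\label{prop:amplify}
Let $t=\pm N^{1/4}$, and let $\Pi$ be the orthogonal projection onto the span of $\bsx$
and $\bsy$.
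\begin{enumerate}
\item There is a generalized Wigner matrix $X$ with $\|V(t)-X\|\prec N^{-1/2}$.
\item There is a deterministic $q\ge0$ with $Q(t)\preceq q\Pi$ and
$q^2-\lambda_e\prec N^{-1/2}$.
\end{enumerate}
\end{prop}

\subsection{Local Law and Location of the Largest Eigenvalue}

Let $g(z):=\frac1{2\pi}\int_{-2}^2\frac{\sqrt{4-u^2}}{z-u}\,\mathrm du$. This function
extends continuously to the closed upper half-plane. It satisfies $|g|\le1$ there, and
$g(s+s^{-1})=s^{-1}$ for $s\ge1$.

\begin{prop}[{\cite[Theorem 2.12, Remark 2.6, and (2.33)]{BEKYY}}]\label{prop:local}
Let $X$ be a generalized Wigner matrix and $R(z):=(z-X)^{-1}$. Then
\begin{equation}\label{eq:edge}
\mu_1(X)-2\prec N^{-2/3}.
\end{equation}
Moreover, fix $\omega\in(0,1)$ and $\epsilon>0$, and let $\bsv,\bsw$ be deterministic unit
vectors. With overwhelming probability,
\begin{equation}\label{eq:local}
\bigl|\langle\bsv,R(z)\bsw\rangle-g(z)\langle\bsv,\bsw\rangle\bigr|
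\le N^\epsilon\Biggl(\sqrt{\frac{|\im g(z)|}{N\eta}}+\frac1{N\eta}\Biggr)
\end{equation}
simultaneously for all $z=E+\ii\eta$ with $|E|\le\omega^{-1}$ and
$N^{-1+\omega}\le\eta\le\omega^{-1}$.
\end{prop}

We need the following consequence.

\begin{prop}\label{prop:location}
Let $X$ be a generalized Wigner matrix, $\Pi$ a deterministic real orthogonal projection
of rank one or two, and $q\ge0$ a deterministic number with
$q^2-\lambda_e\prec N^{-1/2}$. Then
\begin{equation}\label{eq:location}
\mu_1(X+q\Pi)-L\prec N^{-1/2}.
\end{equation}
If $\lambda_e<1$, then in addition, with overwhelming probability,
\begin{equation}\label{eq:stick}
0\le\mu_1(X+q\Pi)-\mu_1(X)\le N^{-3/4}.
\end{equation}
\end{prop}

\subsection{Comparison by Convexity}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
Let $T:=N^{1/4}$ and
\[
\phi(t):=\mu_1(H(t))=\max_{\|\bsv\|=1}\langle\bsv,H(t)\bsv\rangle .
\]
For every realization of the noise, $\phi$ is a maximum of affine functions and is
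therefore convex. Comparing the slopes of its chords from $0$ gives
\begin{equation}\label{eq:convex}
-\frac{\phi(-T)-\phi(0)}{T}\le\phi(1)-\phi(0)\le\frac{\phi(T)-\phi(0)}{T}.
\end{equation}

Fix $\epsilon>0$. For each of $t=\pm T$, take $X$, $q$, and $\Pi$ from Proposition
\ref{prop:amplify}. By \eqref{eq:location}, with overwhelming probability,
\[
\phi(t)\le\mu_1(X+q\Pi)+\|V(t)-X\|\le L+N^{-1/2+\epsilon}.
\]
Applying \eqref{eq:location} to $H(0)=A+\theta\bsx\bsx^T$ gives
$\phi(0)\ge L-N^{-1/2+\epsilon}$, also with overwhelming probability. On the intersection
of these three events, \eqref{eq:convex} yields
\[
|\phi(1)-\phi(0)|\le 2N^{-3/4+\epsilon}.
\]
Finally, $|\mu_1(\wt M)-\phi(1)|\le\|\wt M-H(1)\|\prec N^{-1}$ by Proposition
\ref{prop:approx}.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:limit}

The variables $\sqrt N A_{ij}=f(\xi_{ij})$, $i\le j$, are i.i.d.\ and centered, with variance
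one and with all moments bounded uniformly in $N$. The two results quoted in this
section hold for every real symmetric matrix $A$ with these properties.

\subsection{Supercritical Case}

\begin{prop}[{\cite[Theorem 1.3]{RS}, rank one}]\label{prop:clt}
Let $\theta>1$ be fixed, let $\bsx$ be a deterministic unit vector with $\max_i|x_i|\to0$,
and set $\kappa_3:=\E[(\sqrt N A_{12})^3]$. Then
\[
\frac{\theta^2\sqrt N}{\theta^2-1}
\Bigl(\mu_1(A+\theta\bsx\bsx^T)-\theta-\frac1\theta\Bigr)
-\frac{\kappa_3}{\theta^2N}\sum_{i\ne j}x_ix_j
\Rightarrow\mathcal N\Bigl(0,\frac{2\theta^2}{\theta^2-1}\Bigr).
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main} for $\lambda_e>1$]
By \eqref{eq:spike}, $N^{-1}\sum_{i\ne j}x_ix_j=N^{-1}((\sum_ix_i)^2-1)\to0$. Hence
$\sqrt N(\mu_1(A+\theta\bsx\bsx^T)-L)\Rightarrow\mathcal N(0,2(\theta^2-1)/\theta^2)$. By
Theorem \ref{thm:coupling}, the difference between this variable and
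$\sqrt N(\mu_1(\wt M)-L)$ is $\prec N^{-1/4}$, so the two have the same limit.
\end{proof}

\subsection{Subcritical Case}

The next result is edge universality for Wigner matrices \cite{EYY,LY}. A version with
exactly our moment hypotheses is \cite[Theorem 1.3]{SX}.

\begin{prop}\label{prop:tw}
We have $N^{2/3}(\mu_1(A)-2)\Rightarrow TW_1$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main} for $\lambda_e<1$]
Theorem \ref{thm:coupling} and \eqref{eq:stick}, applied to $A+\theta\bsx\bsx^T$, give
\begin{equation}\label{eq:null}
\mu_1(\wt M)-\mu_1(A)\prec N^{-3/4}.
\end{equation}
Thus $N^{2/3}(\mu_1(\wt M)-\mu_1(A))\prec N^{-1/12}$, and Proposition \ref{prop:tw} finishes
the proof.
\end{proof}

\begin{rem}
The rigidity theorem \cite[Theorem 2.6]{LL} follows as well. For $\lambda_e>1$, Theorem
\ref{thm:coupling} and \eqref{eq:location} give $\mu_1(\wt M)-L\prec N^{-1/2}$. For
$\lambda_e<1$, \eqref{eq:null} and \eqref{eq:edge} give $\mu_1(\wt M)-2\prec N^{-2/3}$.
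\end{rem}

\section{Conclusion and Future Works}\label{sec:conclusion}

Both limit laws for the transformed model follow from those of the linear model once
the largest eigenvalue of $H(t)$ is bounded, with accuracy $N^{-1/2+\epsilon}$, at three
values of $t$. The sum of the $k$ largest eigenvalues and the largest singular value
are also convex functions of a matrix. The same approach may therefore apply to spikes
of higher rank and to rectangular data, two questions raised in \cite{LL}. We have not
carried this out, and we do not claim that the exponent $3/4$ is optimal.

\appendix

\section{Proofs of the Propositions}\label{app:proofs}

We start with the standard moment bound for the norm of a random matrix.

\begin{lem}\label{lem:norm}
Let $Z$ be a real symmetric $N\times N$ matrix whose entries $Z_{ij}$, $i\le j$, are
independent and centered. Suppose that $\E|Z_{ij}|^p\le C_p\sigma^p$ for all $p\ge1$, where
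$\sigma=\sigma_N>0$ is deterministic. Then $\|Z\|\prec\sigma\sqrt N$.
\end{lem}

\begin{proof}
Expand $\E\Tr Z^{2k}$ as a sum over closed walks of length $2k$. A walk contributes only
if it uses each of its edges at least twice, and then it visits at most $k+1$ vertices.
There are $O_k(N^{k+1})$ such walks, and each contributes at most $C_{2k}\sigma^{2k}$ by
H\"older's inequality. Markov's inequality gives
$\p(\|Z\|>N^\epsilon\sigma\sqrt N)=O_k(N^{1-2k\epsilon})$, and $k$ is arbitrary.
\end{proof}

\subsection{Proof of Proposition \ref{prop:approx}}

Note that $Q(1)_{ij}=N^{-1/2}\bigl(h_{ij}\E[f'(\xi)]+\frac12h_{ij}^2\E[f''(\xi)]\bigr)$, and
that $\max_{i,j}|h_{ij}|\le1$ for large $N$. Taylor's theorem therefore gives
$\wt M-H(1)=Z+Z'$, where
\[
Z_{ij}=\frac{h_{ij}^2}{2\sqrt N}\bigl(f''(\xi_{ij})-\E[f''(\xi)]\bigr),\qquad
|Z'_{ij}|\le\frac{C|h_{ij}|^3}{\sqrt N}(1+|\xi_{ij}|)^C .
\]
Lemma \ref{lem:norm} applies to $Z$ with $\sigma=N^{-3/2+\epsilon}$ for any $\epsilon>0$, so
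$\|Z\|\prec N^{-1}$. The moment bounds and a union bound give $\max_{i,j}|\xi_{ij}|\prec1$.
Hence $\|Z'\|\le N\max_{i,j}|Z'_{ij}|\prec N^{-1}$. \qed

\subsection{Proof of Proposition \ref{prop:amplify}}

\emph{Part 1.} The entries $V(t)_{ij}$, $i\le j$, are independent and centered. Since
$th_{ij}\prec N^{-1/4}$, all moments of $\sqrt N\,V(t)_{ij}$ are uniformly bounded. With
$a:=\E[f(\xi)f'(\xi)]$ and $b:=\Var f'(\xi)$, the normalized variances are
\[
v_{ij}:=N\E[V(t)_{ij}^2]=1+2a\,th_{ij}+b\,t^2h_{ij}^2 .
\]
To make the row sums exact, we drop the last term and center the spike. Let
$\bar x:=N^{-1}\sum_ix_i$ and
\[
\hat h_{ij}:=\sqrt{\lambda N}\,(x_i-\bar x)(x_j-\bar x),\qquad
s_{ij}:=1+2a\,t\hat h_{ij}.
\]
Then $s_{ij}=s_{ji}$, and $\sum_js_{ij}=N$ for every $i$. By \eqref{eq:spike} we have
$\bar x\prec N^{-1}$, so $\hat h_{ij}-h_{ij}\prec N^{-1}$ and
\[
s_{ij}-v_{ij}\prec|t|N^{-1}+t^2N^{-1}\le2N^{-1/2}.
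\]
In particular $s_{ij},v_{ij}\in[\frac12,2]$ for large $N$. It follows that
\[
X_{ij}:=\sqrt{s_{ij}/v_{ij}}\;V(t)_{ij}
\]
is a generalized Wigner matrix. The deterministic factors satisfy
$\sqrt{s_{ij}/v_{ij}}-1\prec N^{-1/2}$, so Lemma \ref{lem:norm} applies to $X-V(t)$ with
$\sigma=N^{-1+\epsilon}$ for any $\epsilon>0$. This gives $\|X-V(t)\|\prec N^{-1/2}$.

\medskip
\emph{Part 2.} Let $q:=(\Tr Q(t)^2)^{1/2}$. Since $Q(t)=\Pi Q(t)\Pi$ and $\|Q(t)\|\le q$, we
have $Q(t)\preceq q\Pi$. By \eqref{eq:spike} and the bound
$\sum_ix_i^4\le\max_ix_i^2\prec N^{-1}$,
\[
q^2-\theta^2=2\theta\beta\,t\sqrt N\Bigl(\sum_ix_i^3\Bigr)^2
+\beta^2t^2N\Bigl(\sum_ix_i^4\Bigr)^2\prec N^{-5/4}+N^{-1/2}.
\]
This is the required estimate. \qed

\subsection{Proof of Proposition \ref{prop:location}}

Write $\Pi=UU^T$, where $U$ has one or two real orthonormal columns. For real
$E>\mu_1(X)$ the matrix $R(E)$ is positive definite. Conjugating $E-X-q\Pi$ by
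$R(E)^{1/2}$ shows that it is positive definite exactly when $q\|R(E)^{1/2}U\|^2<1$. Thus
\begin{equation}\label{eq:criterion}
\mu_1(X+q\Pi)<E\quad\Longleftrightarrow\quad q\,\|U^TR(E)U\|<1 .
\end{equation}
Fix $\omega<\min\{\frac14,\frac1{L+1}\}$. Applying \eqref{eq:local} to the columns of $U$
bounds $\|U^TR(z)U-g(z)I\|$ by twice the right side of \eqref{eq:local}. All estimates
below hold with overwhelming probability.

\medskip
\emph{Supercritical case.} Fix $\epsilon\in(0,\frac12)$, and set
$E_\pm:=L\pm N^{-1/2+\epsilon}$ and $z_\pm:=E_\pm+\ii N^{-1/2}$. Since $L>2$, \eqref{eq:edge}
shows that $E_\pm$ exceed both $2$ and $\mu_1(X)$ by at least a positive constant. Hence
\[
\|R(z_\pm)-R(E_\pm)\|,\qquad |g(z_\pm)-g(E_\pm)|,\qquad |\im g(z_\pm)|
\]
are all $O(N^{-1/2})$. The local law at $z_\pm$ then gives
$\|U^TR(E_\pm)U-g(E_\pm)I\|\prec N^{-1/2}$. We also have $g(L)=1/\theta$,
$g'(L)=-1/(\theta^2-1)$, and $q-\theta\prec N^{-1/2}$. Therefore
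\[
q\,\|U^TR(E_\pm)U\|=1\mp\Bigl(\frac{\theta}{\theta^2-1}+o(1)\Bigr)N^{-1/2+\epsilon}.
\]
By \eqref{eq:criterion}, $E_-\le\mu_1(X+q\Pi)<E_+$. This proves \eqref{eq:location}.

\medskip
\emph{Subcritical case.} Set $\eta:=N^{-3/4}$, $E:=\mu_1(X)+\eta$, and $z:=E+\ii\eta$. Every
eigenvalue $d$ of $E-X$ satisfies $d\ge\eta$, and so
\[
\frac1d\le\frac{d+\eta}{d^2+\eta^2}=\re\frac1{d+\ii\eta}-\im\frac1{d+\ii\eta}.
\]
By the spectral theorem, for every real unit vector $\bsv$ in the range of $U$,
\[
\langle\bsv,R(E)\bsv\rangle
\le\re\langle\bsv,R(z)\bsv\rangle-\im\langle\bsv,R(z)\bsv\rangle .
\]
The local law holds simultaneously in the spectral parameter, so it applies at the
random point $z$. It gives $\|U^TR(z)U-g(z)I\|\prec N^{-1/8}$. By \eqref{eq:edge} we have
$z=2+o(1)$, and hence $g(z)=1+o(1)$. Consequently $\|U^TR(E)U\|\le1+o(1)$.

Since $q\to\theta<1$, \eqref{eq:criterion} gives the upper bound in \eqref{eq:stick}. The
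lower bound holds because $q\Pi\succeq0$. Finally, \eqref{eq:location} follows from
\eqref{eq:stick} and \eqref{eq:edge}. \qed

\end{document}
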